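# Asymptotic normality of sequentially monitored conditional randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations to randomization tests have been established one randomization procedure at a time, and for sequentially computed conditional tests only in special cases. We consider every two-treatment procedure in which the probability of assigning a treatment is a nonincreasing function of the number of subjects who have already received it. For this class we give a necessary and sufficient condition for all linear tests with bounded scores to be asymptotically normal on the $\sqrt n$ scale: the allocation function must be nearly linear whenever the imbalance is of order $\sqrt n$. The responses are arbitrary fixed numbers. Under two regularity assumptions, the same condition is equivalent to normality of the treatment counts together with joint normality of the conditional tests, for any number and timing of interim inspections. It holds for Efron's biased coin design and the generalized biased coin designs, and fails for the truncated binomial design. We also obtain monitoring boundaries and identify the limit of the randomization-based information fraction.

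## 1. Introduction

A randomization test holds the responses of a clinical trial fixed and refers a statistic to its distribution under the randomization procedure. To monitor such a test by the error spending method of Lan and DeMets (1983), one needs the joint distribution of the interim statistics. Under a population model, that distribution is asymptotically normal with the covariance of Brownian motion, and the standard boundaries rest on this fact. Under a randomization model it depends on the procedure, and it need not be normal. We ask for which procedures it is.

Write $\mathbf T=(T_1,\dots,T_n)'$ for the indicators of assignment to treatment 1. Put $N_j=T_1+\dots+T_j$, and let $D_j=2N_j-j$ be the imbalance. We consider restricted randomization procedures of the form
$$
P(T_j=1\mid T_1,\dots,T_{j-1})=\phi_j(N_{j-1}),
$$
where the functions $\phi_j:\mathbb Z\to[0,1]$ may depend on $n$. We call the procedure *monotone* if each $\phi_j$ is nonincreasing. This says only that having assigned a treatment more often does not make it more likely to be assigned next. An important family is that of Wei (1978),
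$$
\phi_1=1/2,\qquad \phi_{j+1}=f(D_j/j),\qquad f\text{ nonincreasing},\quad f(-x)=1-f(x). \tag{1.1}
$$
Smooth $f$ gives the generalized biased coin designs. The step function equal to $p>1/2$ for $x<0$ gives Efron's (1971) biased coin design, $\mathrm{BCD}(p)$.

The test statistic is $V(\mathbf a)=\mathbf a'\mathbf T$, with scores $\mathbf a\in\mathcal A=[-1,1]^n$. This covers binary responses and, after rescaling, Wilcoxon scores. If the data are inspected after $r_1<\dots<r_L=n$ responses, the *conditional test* uses the distribution of $\mathbf T$ given the counts $N_{r_l}$ observed so far.

For equiprobable permutations, the limit theory is classical [Hájek (1961)]. For urn designs and smooth members of (1.1), unconditional normality was proved by martingale methods [Smythe and Wei (1983), Smith (1984), Wei, Smythe and Smith (1986)]. Heckman (1985) gave a local limit theorem for the count, and Smythe (1988) treated the conditional test at a single analysis. Zhang and Rosenberger (2008) obtained joint normality for generalized biased coin designs when $L=2$. For Efron's design, on the other hand, Smythe and Wei (1983) and Hollander and Peña (1988) found that normality can fail.

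Plamadeala and Rosenberger (2012) pointed out that joint normality was unknown beyond the case of Zhang and Rosenberger, and developed a Monte Carlo method that does not need it. Later limit theorems address different questions. Bugni, Canay and Shaikh (2018) assume a sampled population. So do Xu et al. (2024), who permute uniformly within stages. Sengupta et al. (2025) allow fixed responses under Wei's and Efron's designs, but weight by inverse assignment probabilities, which produces a martingale in place of $V(\mathbf a)$.

In this paper we determine which monotone procedures give asymptotically normal tests for all bounded scores. The criterion involves only $\phi_j$ and the marginal distributions of the counts. It requires no smoothness, stationarity or closed form. For regular procedures, the same criterion governs conditional tests at arbitrarily many inspections. In particular, joint normality holds for every $L$ under the generalized biased coin designs and under Efron's design, provided the variances of the statistics are of order $n$. Thus a failure of normality under Efron's design requires scores that the design balances almost perfectly.

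In Section 2 we state the criterion and check it for the standard procedures. Section 3 treats conditional tests under sequential monitoring. Section 4 gives boundaries and the limit of the information fraction, and Section 5 concludes. The longer proofs are in the Appendices.

## 2. Asymptotic normality of unconditional randomization tests

### 2.1. The criterion

For a random vector $Y$, let $d(Y)$ be the Prokhorov distance between its law and the normal law with the same mean and covariance. Degenerate normal laws are allowed. Let $d(Y\mid\mathcal G)$ be the same quantity for the conditional law of $Y$ given $\mathcal G$.

Put $\sigma_j^2=\operatorname{Var}N_j$, and measure the nonlinearity of the $j$th allocation by
$$
e_j=\min_{u,\beta\in\mathbb R}E\,|\phi_j(N_{j-1})-u+\beta N_{j-1}|.
$$
We call the procedure *asymptotically linear* if, for every $\delta>0$,
$$
\Lambda_n(\delta):=\frac1{\sqrt n}\sum_{j=1}^n e_j\,I\{\sigma_{j-1}>\delta\sqrt n\}\longrightarrow0 . \tag{2.1}
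$$

**Theorem 2.1.** *A monotone procedure satisfies*
$$
\sup_{\mathbf a\in\mathcal A}d\bigl(V(\mathbf a)/\sqrt n\bigr)\longrightarrow0 \tag{2.2}
$$
*if and only if it is asymptotically linear.*

*Proof.* See Appendix B. ∎

The fourth central moments of $V(\mathbf a)/\sqrt n$ are bounded (Lemma A.1). Hence (2.2) says that $(V-EV)/\sqrt{\operatorname{Var}V}$ tends to $N(0,1)$ along every subsequence, and for every choice of scores, for which $\operatorname{Var}V/n$ stays away from zero. Some variance condition is unavoidable: constant scores give $V=N_n$, which is discrete in the limit under Efron's design. Section 4 shows that independent noise in the responses supplies the required variance.

Monotonicity cannot be dropped. Let a fair coin choose between the sequence $1,1,0,1,0,\dots$ and its complement. The imbalance is bounded, so (2.1) holds, but alternating scores give a two-point distribution.

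### 2.2. Application to biased coin and other designs

Condition (2.1) is immediate in two situations.

1. *Linear procedures*, for which $e_j=0$. These include complete randomization, the random allocation rule, permuted blocks of any fixed sizes and Wei's urn design.
2. *Procedures with $\max_j\sigma_j=o(\sqrt n)$*, for which the sum is eventually empty. These include the big stick design [Soares and Wu (1983)] and Chen's (1999) design, with any tolerance $o(\sqrt n)$.

The next result covers both smooth and discontinuous members of Wei's family.

**Theorem 2.2.** *In (1.1), suppose that $\rho=\lim_{x\to0}\{1-2f(x)\}/x$ exists in $[0,\infty]$. Then the procedure is asymptotically linear, and $4\sigma_j^2/j\to1/(1+2\rho)$.*

*Proof.* Write $1-2f(x)=x\rho(x)$, with $\rho(0)=\rho$ and $0\cdot\infty=0$. By symmetry $m_j:=ED_j^2=4\sigma_j^2$, and
$$
m_{j+1}=m_j+1-2E\{(D_j^2/j)\,\rho(D_j/j)\}.
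$$
By Lemma A.1(b), $D_j^2/j$ is uniformly integrable and $D_j/j\to0$ in probability.

If $\rho<\infty$, then $\rho(\cdot)$ is bounded. Hence $m_{j+1}=(1-2\rho/j)m_j+1+o(1)$, which gives the variance limit, due in this case to Wei (1978). Also $2e_{j+1}\le E|(D_j/j)\{\rho(D_j/j)-\rho\}|=o(j^{-1/2})$, which gives (2.1).

If $\rho=\infty$, then $m_{j+1}\le(1-2\rho'/j)m_j+1+o(1)$ for every finite $\rho'$. Hence $m_j=o(j)$, and the sum in (2.1) is eventually empty. ∎

Efron's design is the case $\rho=\infty$. If its bias may depend on the size of the trial, normality fails in exactly one range.

**Corollary 2.1.** *The $\mathrm{BCD}(p_n)$ satisfies (2.2) if and only if $c_n=\sqrt n\,(p_n-1/2)$ has no limit point in $(0,\infty)$.*

*Proof.* We may assume that $c_n$ converges in $[0,\infty]$. If $c_n\to0$, use $e_j\le p_n-1/2$.

Suppose $c_n\to\infty$. We have $m_{j+1}=m_j+1-4c_nE|D_j|/\sqrt n$. Hölder's inequality and Lemma A.1(b) give $E|D_j|\ge m_j^{3/2}/(Cn)$. For fixed $\delta$ and large $n$, the sequence $m_j$ therefore decreases whenever it exceeds $\delta n$. Thus $\max_jm_j=o(n)$.

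Suppose the limit is finite and positive, and let $P_0$ denote complete randomization. The Cauchy–Schwarz inequality gives $P_0(A)^2\le\{4p_n(1-p_n)\}^{-n}P(A)$ for every event $A$, and the factor is bounded. So for $j>n/2$, $D_{j-1}/\sqrt n$ falls in each of $[-4,-3]$, $[-2,-1]$ and $[1,2]$ with probability bounded away from zero. On these intervals $\phi_j$ equals $p_n$, $p_n$ and $1-p_n$. Any affine function misses these values by a fixed multiple of $p_n-1/2$ throughout at least one interval. Hence $\sigma_{j-1}/\sqrt n$ and $\sqrt n\,e_j$ stay away from zero, and (2.1) fails. ∎

The truncated binomial design, which tosses a fair coin until one arm has $n/2$ subjects, is also not asymptotically linear. For $k=\lfloor\sqrt n\rfloor$, the variable $D_{n-k}/\sqrt n$ tends to a standard normal variable clipped at $\pm1$. See Rosenberger and Rukhin (2003) for tests under that design.

## 3. Extension to conditional tests and sequential monitoring

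A *schedule* is any set of inspection times $0=r_0<r_1<\dots<r_L=n$. The number $L$ may depend on $n$. Let $\mathcal G=\sigma(N_{r_1},\dots,N_{r_L})$.

By the Markov property, the stages $(r_{l-1},r_l]$ are independent given $\mathcal G$, and the law of each depends only on the counts at its two ends. This structure underlies the sampling scheme of Plamadeala and Rosenberger (2012). In particular, for a statistic computed at look $l$, conditioning on $\mathcal G$ is the same as conditioning on the first $l$ counts.

We call a procedure *regular* if there are constants $\kappa,B>0$ such that
$$
\kappa\le ET_j\le1-\kappa,\qquad \operatorname{Var}(N_s-N_r)\le B(s-r)+o(n), \tag{3.1}
$$
uniformly in $j$ and in $r<s\le n$. The first requirement concerns marginal probabilities only. It holds for every procedure that treats the arms symmetrically, even if some assignments are forced.

The second requirement is immediate when $\max_j\sigma_j=o(\sqrt n)$. It holds for the linear procedures listed in Section 2.2, whose assignments are nonpositively correlated. It holds for all designs of Theorem 2.2, by the variance limit there and Lemma A.1(d).

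**Theorem 3.1.** *For a regular monotone procedure, the following are equivalent.*

1. *The procedure is asymptotically linear.*
2. *$\max_jd(N_j/\sqrt n)\to0$ and, for every fixed $m$,*
$$
\sup E\,d\Bigl(n^{-1/2}\bigl(V(\mathbf a_1),\dots,V(\mathbf a_m)\bigr)\Bigm|\mathcal G\Bigr)\longrightarrow0, \tag{3.2}
$$
*where the supremum is over all schedules and all $\mathbf a_1,\dots,\mathbf a_m\in\mathcal A$.*
3. *$\max_jd(N_j/\sqrt n)\to0$ and $\sup_{\mathbf a\in\mathcal A}E\,d(V(\mathbf a)/\sqrt n\mid N_n)\to0$.*

*In particular, (3.2) holds for Efron's design and for every other design of Theorem 2.2.*

*Proof.* See Appendix C. ∎

The approximation (3.2) holds outside a set of counts of vanishing probability. It therefore holds at any particular counts whose probability stays away from zero, such as exact final balance under Efron's design with $n$ even.

Normality of the counts cannot be omitted from statements 2 and 3. Consider complete randomization conditioned on $|D_n|\le\sqrt n$. It is regular, and it is monotone because $P_0(|D_n|\le\sqrt n\mid N_j=x)$ is log-concave in $x$. Its conditional tests are those of complete randomization, but $N_n$ has a truncated normal limit.

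Unbounded scores can be handled when the largest eigenvalue of $\operatorname{Var}\mathbf T$ is bounded. By truncation, (2.2) and (3.2) then extend to scores satisfying
$$
\lim_{M\to\infty}\limsup_n\frac1n\sum_ja_j^2I\{|a_j|>M\}=0 .
$$

## 4. Boundaries and randomization-based information

Let $L$ be fixed. Let $\mathbf a_l\in\mathcal A$ contain the scores used at look $l$, followed by zeros. Define
$$
I_l=\operatorname{Var}\{V(\mathbf a_l)\mid\mathcal G\},\qquad
Z_l=\frac{V(\mathbf a_l)-E\{V(\mathbf a_l)\mid\mathcal G\}}{\sqrt{I_l}} .
$$
Let $\Gamma$ be the conditional correlation matrix of the $Z_l$, and let $\Phi_\Gamma$ be the $N(0,\Gamma)$ distribution function. For Efron's design, Plamadeala and Rosenberger (2012) give these moments in closed form.

**Theorem 4.1.** *Let the procedure be monotone, regular and asymptotically linear. Suppose that $P(\min_lI_l\ge cn)\to1$ for some $c>0$. Then*
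$$
\sup_{\mathbf z\in\mathbb R^L}\bigl|P(Z_1\le z_1,\dots,Z_L\le z_L\mid\mathcal G)-\Phi_\Gamma(\mathbf z)\bigr|\xrightarrow{P}0 .
$$
*If $k<l$ and $\mathbf a_l-\mathbf a_k$ is constant on each of the first $k$ stages, then $\Gamma_{kl}=\sqrt{I_k/I_l}$.*

*Proof.* By (3.2) and the variance bound, $d(Z_1,\dots,Z_L\mid\mathcal G)\to0$ in probability. Since the marginals of $N(0,\Gamma)$ are standard normal, the $\varepsilon$-neighborhood of the boundary of any orthant has probability at most $L\varepsilon$. This proves the first claim. For the second, $V(\mathbf a_l)-V(\mathbf a_k)$ is a function of the counts and of the stages after $k$. It is therefore conditionally independent of $V(\mathbf a_k)$. ∎

The convergence is uniform in $\mathbf z$, so boundaries may depend on the observed counts and scores. Boundaries computed from $\Phi_\Gamma$ thus spend the intended conditional error at each look, up to $o_P(1)$. For binary responses, or other bounded responses that are not reranked, $\Gamma$ is the correlation matrix of Brownian motion at the times $I_l/I_L$. This is the information fraction proposed by Rosenberger and Lachin (2002).

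We now evaluate the information when the responses contain independent noise. The bounds above are uniform in the scores, so they apply to random scores independent of $\mathbf T$.

**Theorem 4.2.** *Consider a monotone procedure with $ET_j=1/2$ and a schedule with $L=o(n)$. Put $\Sigma=\operatorname{Var}(\mathbf T\mid\mathcal G)$. Let $a_1,\dots,a_n\in[-1,1]$ be independent of each other and of $\mathbf T$, with mean vector $\boldsymbol\mu$. Then*
$$
\mathbf a'\Sigma\mathbf a=\frac14\sum_{j=1}^n\operatorname{Var}a_j+\boldsymbol\mu'\Sigma\boldsymbol\mu+o_P(n).
$$

*Proof.* See Appendix D. ∎

The middle term is nonnegative. Nondegenerate noise therefore gives a variance of order $n$, whatever time trend is present.

**Corollary 4.1.** *Let the procedure be as in Theorem 4.1, with $ET_j=1/2$, and let $r_l/n\to t_l>0$. Let the responses $X_j$ be independent, with a common continuous distribution $F$, and independent of $\mathbf T$. At look $l$, use the ranks among the first $r_l$ responses, divided by $r_l$. Then $I_l=r_l/48+o_P(n)$, and $\Gamma_{kl}\to\sqrt{t_k/t_l}$ in probability for $k\le l$. Hence the usual Lan–DeMets boundaries at the times $r_l/n$ are asymptotically valid for the conditional test.*

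*Proof.* By the Glivenko–Cantelli theorem, the scores differ uniformly by $o_P(1)$ from $F(X_j)I\{j\le r_l\}$. By Lemma A.1(b), this replacement changes the conditional covariances by $o_P(n)$. The new scores have variance $1/12$ for $j\le r_l$, and $\boldsymbol\mu'\Sigma\boldsymbol\mu=0$ because $N_{r_l}$ is fixed. Now apply Theorems 4.2 and 4.1. ∎

The scaling of the ranks matters. If they are not divided by $r_l$, the ratio of variances tends to $t_l^3$, while the correlations are unchanged. This agrees with Table 3 of Plamadeala and Rosenberger (2012). They report fractions $0.3617$ and $0.6248$ at $r_l/n=5/7$ and $6/7$, whose cubes are $0.364$ and $0.630$. The level of their test is unaffected. However, their spending function allots $0.0011$ to the first look, whereas at $t_1=5/7$ it would allot $0.020$.

## 5. Conclusions

Among monotone procedures, one condition decides whether randomization tests with bounded scores are asymptotically normal on the $\sqrt n$ scale. A procedure may be as nonlinear as one likes while it keeps the imbalance below that scale, and otherwise it must be nearly linear. For regular procedures, conditioning on interim counts preserves normality however many inspections there are. Under the assumptions of Corollary 4.1, the information fraction is the fraction of subjects observed, and future responses need not be imputed.

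We have not treated scores whose variance is $o(n)$, or counts far in the tail of their distribution. For these, and for small trials, sampling from the conditional reference set remains appropriate. Our coupling uses the order of the integers, and we do not know the corresponding criterion for three or more treatments.

## Appendix A: Two lemmas

Write $\tilde N_j=N_j-EN_j$, $\pi_j=ET_j$ and $V_{r,s}=\sum_{r<j\le s}a_jT_j$. We abbreviate $\phi_j(N_{j-1})$ to $\phi_j$. For events after time $r$, conditioning on $N_r=x$ means restarting the procedure from $x$, which is defined for every integer $x$. The letter $C$ denotes constants.

Parts (a) and (b) below adapt the argument of Pemantle and Peres (2014) for measures with the stochastic covering property.

**Lemma A.1.** *Let the procedure be monotone, $\mathbf a\in\mathcal A$ and $0\le r<s\le n$.*

*(a) Copies restarted at time $r$ from $x\le y$ can be coupled so that $T_j^x\ge T_j^y$ and $N_j^x\le N_j^y$ for all $j>r$. In particular, their assignments differ in at most $y-x$ places.*

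*(b) For all real $\lambda$,*
$$
E\bigl[e^{\lambda\{V_{r,s}-E(V_{r,s}\mid N_r)\}}\bigm|N_r\bigr]\le e^{\lambda^2(s-r)/2}.
$$
*Thus the conditional variance is at most $s-r$, and the $k$th conditional absolute central moment is at most $C_k(s-r)^{k/2}$.*

*(c) $\sum_j|\operatorname{Cov}(N_{j-1},\phi_j)|\le n/8$ and $\sum_jE|\tilde N_{j-1}|\,E|\phi_j-\pi_j|\le n/2$.*

*(d) $\operatorname{Var}(N_s-N_r)\le(s-r)/2+\sigma_r^2-\sigma_s^2$ and $\operatorname{Var}V_{r,s}\le s-r+\operatorname{Var}(N_s-N_r)$.*

*Proof.* (a) Generate both copies from the same uniform variables. The lower copy assigns treatment 1 whenever the upper one does, and the copies agree once their counts meet.

(b) The Doob martingale of $V_{r,s}$ has increments $b_j(T_j-\phi_j)$ where, on $\{N_{j-1}=x\}$,
$$
b_j=a_j+E(V_{j,s}\mid N_j=x+1)-E(V_{j,s}\mid N_j=x).
$$
By (a), $|b_j|\le2$. Apply Hoeffding's lemma to each increment.

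(c) Monotonicity gives $\operatorname{Cov}(N_{j-1},\phi_j)\le0$, so
$$
\sigma_j^2=\sigma_{j-1}^2-2|\operatorname{Cov}(N_{j-1},\phi_j)|+\operatorname{Var}T_j. \tag{A.1}
$$
Summing proves the first bound.

For the second, let $P$ and $Q$ be centered nondecreasing functions of one random variable. Expanding $\operatorname{Cov}(P^+-P^-,Q^+-Q^-)$ gives four nonnegative terms. At least one of the products $P^+Q^-$ and $P^-Q^+$ vanishes identically, and the corresponding term equals $E|P|\,E|Q|/4$. Take $P=\tilde N_{j-1}$ and $Q=\pi_j-\phi_j$.

(d) Put $m(x)=E(N_s\mid N_r=x)$ and $v=E\operatorname{Var}(N_s\mid N_r)$. Applying (A.1) to the restarted procedure gives $v\le(s-r)/4$. By (a), both $m(x)$ and $x-m(x)$ are nondecreasing, so
$$
\operatorname{Var}\{N_r-m(N_r)\}\le\sigma_r^2-\operatorname{Var}m(N_r)=\sigma_r^2-\sigma_s^2+v.
$$
Adding $v$ proves the first bound. Also by (a), the increments of $x\mapsto E(V_{r,s}\mid N_r=x)$ are bounded in absolute value by those of $x-m(x)$. Hence $\operatorname{Var}E(V_{r,s}\mid N_r)\le\operatorname{Var}(N_s-N_r)$, and (b) gives the second bound. ∎

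A second distance from normality is convenient. Let $\gamma$ be the standard normal density. For real $Y$ put
$$
\Delta(Y)=\inf_{\mu\in\mathbb R,\ v\ge0}\int\bigl|Ee^{itY}-e^{it\mu-t^2v/2}\bigr|\,\gamma(t)\,dt,
$$
and define $\Delta(Y\mid\mathcal G)$ similarly. Adding a constant to $Y$ does not change $\Delta$.

**Lemma A.2.** *(a) We have $|\Delta(Y)-\Delta(Y')|\le E|Y-Y'|$ and $\Delta(Y)\le CE|Y|^3$. If $Y$ and $Y'$ are independent, then $\Delta(Y+Y')\le\Delta(Y)+\Delta(Y')$.*

*(b) Let $Y_n\in\mathbb R^m$ have bounded fourth central moments. Then $E\,d(Y_n\mid\mathcal G_n)\to0$ if and only if $E\Delta(\lambda'Y_n\mid\mathcal G_n)\to0$ for all $\lambda$ with $\sum_k|\lambda_k|\le1$.*

*Proof.* Part (a) follows from $|e^{ix}-e^{iy}|\le|x-y|$, Taylor's formula and multiplication of characteristic functions.

For (b), center $Y_n$ and take a dense sequence $\lambda^{(k)}$ of such vectors. The laws with fourth moment at most $M$ form a weakly compact set. On this set, the functionals $d(Y)$ and $\sum_k2^{-k}\Delta(\lambda^{(k)\prime}Y)$ are continuous and vanish exactly at the normal laws. Hence each is small when the other is. Both are bounded, and the conditional law of $Y_n$ belongs to the set with probability at least $1-C/M$. ∎

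## Appendix B: Proof of Theorem 2.1

### Sufficiency

First note that the minimum defining $e_j$ is attained with $0\le\beta\le1$. Indeed, mean absolute deviation about the median is additive over functions of $N_{j-1}$ that are monotone in the same direction. For $\beta>1$, apply this to $\phi_j(x)+x$ and $(\beta-1)x$. For $\beta<0$, apply it to $\phi_j(x)$ and $\beta x$.

Fix an integer $K$ and $0<\delta\le1$. Call a time $j$ *tight* if $\sigma_j\le\delta\sqrt n$. Time 0 is tight. Split $\{0,\dots,n\}$ into $K$ intervals of diameter at most $n/K$. In each interval, mark the first and last tight times, if there are any.

The marked times cut $(0,n]$ into $M\le2K$ pieces, each starting at a tight time. Call a piece *short* if its length is at most $n/K$, and *long* otherwise. A long piece has no tight time strictly between its ends. Let $Y_k=(V_{r,s}-EV_{r,s})/\sqrt n$ for the $k$th piece $(r,s]$.

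*Step 1: the pieces are nearly independent.* Let piece $k+1$ start at $r$, and put
$$
\chi(x)=E\{e^{it(Y_{k+1}+\dots+Y_M)}\mid N_r=x\}.
$$
By Lemma A.1(a), $\chi$ has Lipschitz constant at most $|t|/\sqrt n$. Hence $E|\chi(N_r)-E\chi(N_r)|\le|t|\delta$. The Markov property and induction give
$$
\Bigl|Ee^{it\sum_kY_k}-\prod_kEe^{itY_k}\Bigr|\le2K|t|\delta .
$$
Therefore $\Delta(V/\sqrt n)\le2K\delta+\sum_k\Delta(Y_k)$.

*Step 2: short pieces.* Lemma A.1(a) gives $E|E(Y_k\mid N_r)|\le\delta$. By Lemmas A.1(b) and A.2(a), $\Delta(Y_k)\le\delta+C\{(s-r)/n\}^{3/2}$. The short pieces contribute at most $2K\delta+CK^{-1/2}$ in total.

*Step 3: long pieces.* Here we linearize, in the manner of Smythe and Wei (1983). For $r+1<j\le s$, let $\beta_j\in[0,1]$ attain $e_j$, and put $\beta_{r+1}=0$. Write
$$
T_j-\pi_j=-\beta_j\tilde N_{j-1}+\eta_j+\xi_j,\qquad\xi_j=T_j-\phi_j .
$$
Then $|\eta_{r+1}|\le1$, and $E|\eta_j|\le2e_j$ for $j>r+1$.

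Define $c_s=0$ and $c_{j-1}=(1-\beta_j)c_j-\beta_ja_j$, so that $|c_j|\le1$. With $b_j=a_j+c_j$, we have
$$
a_j(T_j-\pi_j)+c_j\tilde N_j=c_{j-1}\tilde N_{j-1}+b_j(\eta_j+\xi_j).
$$
Summing over the piece gives
$$
\sqrt n\,Y_k=c_r\tilde N_r+\sum_{r<j\le s}b_j\eta_j+\sum_{r<j\le s}b_j\xi_j . \tag{B.1}
$$
Summed over all long pieces, the first two terms have $L^1$ norm at most $\sqrt n\{2K\delta+4\Lambda_n(\delta)\}+4K$.

The last term is a martingale with deterministic weights $|b_j|\le2$. For real $u$, Taylor's formula gives
$$
\bigl|E(e^{iu\xi_j}\mid T_1,\dots,T_{j-1})-e^{-u^2\pi_j(1-\pi_j)/2}\bigr|\le u^2|\phi_j-\pi_j|+C|u|^3 .
$$
Replacing the factors one at a time, from the last to the first, we obtain
$$
\Delta\Bigl(n^{-1/2}\sum_{r<j\le s}b_j\xi_j\Bigr)\le\frac Cn\sum_{r<j\le s}E|\phi_j-\pi_j|+\frac{C(s-r)}{n^{3/2}} .
$$
If $j-1$ is not tight, Hölder's inequality and Lemma A.1(b) give
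$$
E|\tilde N_{j-1}|\ge\sigma_{j-1}^3/(E\tilde N_{j-1}^4)^{1/2}\ge\delta^3\sqrt n/C.
$$
By Lemma A.1(c), the sum of $E|\phi_j-\pi_j|$ over all such $j$ is at most $C\delta^{-3}\sqrt n$. Each long piece contains only one other $j$.

Combining the three steps,
$$
\sup_{\mathbf a\in\mathcal A}\Delta\bigl(V(\mathbf a)/\sqrt n\bigr)\le C\Bigl\{K\delta+K^{-1/2}+\Lambda_n(\delta)+\frac{K+\delta^{-3}}{\sqrt n}\Bigr\},
$$
with $C$ absolute. Take $\delta=K^{-2}$, and let $n\to\infty$ and then $K\to\infty$. Lemma A.2(b) gives (2.2).

### Necessity

Assume (2.2) and fix $\delta>0$. Let $J=\{j:\sigma_{j-1}>\delta\sqrt n\}$. We must show that $\sum_Je_j=o(\sqrt n)$.

Extend $\phi_j$ to $\mathbb R$ by linear interpolation. For $j\in J$, put
$$
\zeta_j=\tilde N_{j-1}/\sigma_{j-1},\qquad
h_j(z)=\phi_j(EN_{j-1})-\phi_j(EN_{j-1}+\sigma_{j-1}z),\qquad
w_j=E\{\zeta_jh_j(\zeta_j)\}.
$$
By (2.2), $\zeta_j$ tends in law to a standard normal variable $G$, uniformly over $j\in J$. Since $w_j=|\operatorname{Cov}(N_{j-1},\phi_j)|/\sigma_{j-1}$, Lemma A.1(c) gives
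$$
\sum_Jw_j\le\sqrt n/(8\delta). \tag{B.2}
$$

The function $h_j$ is nondecreasing and $zh_j(z)\ge0$. For fixed $R$ and large $n$, the probabilities $P(\zeta_j>R)$ and $P(\zeta_j<-R)$ are bounded below. Hence
$$
E\bigl[|h_j(\zeta_j)|\,I\{|\zeta_j|>R\}\bigr]\le w_j/R,\qquad\sup_{|z|\le R}|h_j(z)|\le C_Rw_j . \tag{B.3}
$$
In particular, $e_j\le E|h_j(\zeta_j)|\le Cw_j$.

*Step 1: the $h_j$ are linear in a weak sense.* Let $g=\psi''/\gamma$, where $\psi$ is smooth with compact support. Then $g$ is bounded and Lipschitz, and $Eg(G)=E\{Gg(G)\}=0$. We claim that
$$
\sum_J\bigl|E\{h_j(\zeta_j)g(\zeta_j)\}\bigr|=o(\sqrt n). \tag{B.4}
$$

Put $\tau_j=j/2-\sigma_j^2$. By Lemma A.1(d), $\operatorname{Var}(N_s-N_r)\le\tau_s-\tau_r$, so $\tau_j$ is nondecreasing with values in $[0,n/2]$. Fix $\theta>0$, and group the $j\in J$ by the integer part of $\tau_{j-1}/(\theta n)$. The number of groups is bounded.

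Let $H$ be a group and $k$ its least element. For $j\in H$ we have $\|\tilde N_{j-1}-\tilde N_{k-1}\|_2\le\sqrt{\theta n}$, and hence $\|\zeta_j-\zeta_k\|_2\le2\sqrt\theta/\delta$. By (B.3),
$$
E\bigl[|h_j(\zeta_j)|\,|g(\zeta_j)-g(\zeta_k)|\bigr]\le2w_j\bigl\{\|g\|_\infty/R+C_R\|g'\|_\infty\sqrt\theta/\delta\bigr\}. \tag{B.5}
$$

Choose the scores $a_j=\operatorname{sign}E\{h_j(\zeta_j)g(\zeta_j)\}$ for $j\in H$, and $a_j=0$ otherwise. The variable $\zeta_k$ is determined before any assignment in $H$. Therefore
$$
\sum_Ha_jE\{h_j(\zeta_j)g(\zeta_k)\}=-\operatorname{Cov}\{V(\mathbf a),g(\zeta_k)\}+Eg(\zeta_k)\sum_Ha_jEh_j(\zeta_j). \tag{B.6}
$$
The last term is $o(\sqrt n)$ by (B.2) and (B.3).

Linear combinations of $V(\mathbf a)$ and $N_{k-1}$ are again linear statistics with bounded scores. By (2.2), every subsequential limit of $((V-EV)/\sqrt n,\zeta_k)$ is thus a normal pair $(Y^*,G)$. For such a pair, $\operatorname{Cov}\{Y^*,g(G)\}$ is a multiple of $E\{Gg(G)\}=0$. By uniform integrability, (B.6) is $o(\sqrt n)$.

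Now sum over the groups and use (B.5) and (B.2). Letting $n\to\infty$, then $\theta\to0$ and then $R\to\infty$ proves (B.4).

*Step 2: monotonicity turns weak linearity into $L^1$ linearity.* Suppose that $\sum_Je_j\ge\varepsilon\sqrt n$ along a subsequence. Let $J'=\{j\in J:e_j>4\delta\varepsilon w_j\}$. By (B.2), $\sum_{J'}e_j\ge\varepsilon\sqrt n/2$. Since $e_j\le Cw_j$, we have $w_j>0$ on $J'$ and $\sum_{J'}w_j\ge\varepsilon\sqrt n/(2C)$.

Let $\psi_1,\psi_2,\dots$ be the rational translates and dilates of a smooth compactly supported density, and put $g_m=\psi_m''/\gamma$. For $j\in J'$, let $\bar h_j=h_j/w_j$ and
$$
q_j=\sum_m2^{-m}\min\bigl[1,\ |E\{\bar h_j(\zeta_j)g_m(\zeta_j)\}|\bigr].
$$
By (B.2), (B.4) and dominated convergence, $\sum_{J'}w_jq_j=o(\sqrt n)$. We can therefore choose $j=j(n)\in J'$ with $q_j\to0$.

By (B.3) and Helly's theorem, along a further subsequence $\bar h_j$ converges to a finite nondecreasing function $h$ at its continuity points. Passing to the limit gives $\int h\psi_m''=E\{h(G)g_m(G)\}=0$ for all $m$. Thus the corresponding mollifications of $h$ are affine, and so is $h$. The convergence is then locally uniform. Using (B.3) and $E\zeta_j^2=1$,
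$$
e_j/w_j\le E|\bar h_j(\zeta_j)-h(\zeta_j)|\le\sup_{|z|\le R}|\bar h_j(z)-h(z)|+C/R
$$
for every $R\ge1$. Hence $e_j/w_j\to0$, which contradicts $j\in J'$. ∎

## Appendix C: Proof of Theorem 3.1

The idea of passing from joint to conditional convergence through equicontinuity goes back to Steck (1957). Here the equicontinuity comes from the following lemma. Let $\Phi$ be the standard normal distribution function.

**Lemma C.1.** *Let the procedure be regular and monotone, and fix $\theta>0$. Start two independent copies at time $r$ from $x$ and $y$. Uniformly over $s-r\ge\theta n$, $|x-EN_r|\le n^{2/3}$ and all $y$,*
$$
P(\text{the counts do not meet in }[r,s])\le2\Phi\Bigl(|x-y|\sqrt{\tfrac{2}{\kappa(s-r)}}\Bigr)-1+o(1).
$$

*Proof.* Let $T_j$ and $T_j'$ be the assignments of the copies started from $x$ and $y$. The number of disagreements in $(r,s]$ is
$$
Q=\sum_j\{T_j'+(1-2T_j')\pi_j\}+\sum_j(1-2T_j')(T_j-\pi_j).
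$$
Each term of the first sum is $\pi_j$ or $1-\pi_j$, and so is at least $\kappa$. Given $\mathbf T'$, the second sum is a linear statistic with scores $\pm1$. By Lemma A.1(a) and (b), its mean absolute value is at most $\sqrt n+E|x-N_r|=O(n^{2/3})$. Hence $P(Q<m)=o(1)$ for $m=\lfloor\kappa(s-r)/2\rfloor$.

The gap between the counts changes only at a disagreement, and then by one. Let the lower and upper copies have allocation probabilities $\phi\ge\phi'$. The gap decreases with probability $\phi(1-\phi')$ and increases with the probability $\phi'(1-\phi)$, which is no larger. Until it reaches zero, the gap observed at disagreements can therefore be coupled below $|x-y|+S_k$, where $S_k$ is simple symmetric random walk.

By reflection, that walk stays positive for $m$ steps with probability $P(-|x-y|<S_m\le|x-y|)$. The central limit theorem completes the proof. ∎

Let $|g|\le1$ and $\tilde g(x)=E\{g(N_s)\mid N_r=x\}$. Joining the two copies when they meet gives
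$$
|\tilde g(x)-\tilde g(y)|\le2P(\text{no meeting})\le C_\theta|x-y|/\sqrt n+o(1), \tag{C.1}
$$
uniformly in $g$. The first inequality holds for all $x$ and $y$, and the second in the range of Lemma C.1.

**Lemma C.2.** *For a regular, monotone and asymptotically linear procedure, $E\Delta(V_{r,s}/\sqrt n\mid N_r,N_s)\to0$ uniformly in $\mathbf a\in\mathcal A$ and $r<s$.*

*Proof.* It suffices to show that every sequence of choices of $(\mathbf a,r,s)$ has a subsequence along which the claim holds. Assume that $(s-r)/n\to\ell$. If $\ell=0$, Lemmas A.1(b) and A.2(a) apply. So let $\ell>0$, and put
$$
U=\tilde N_r/\sqrt n,\qquad W=\tilde N_s/\sqrt n,\qquad Y=(V_{r,s}-EV_{r,s})/\sqrt n .
$$
For rational $\theta\in(0,\ell)$, define $W_\theta$ and $Y_\theta$ in the same way, with $s_\theta=s-\lceil\theta n\rceil$ in place of $s$. By (3.1) and Lemma A.1(d),
$$
\|W-W_\theta\|_2^2\le B\theta+o(1),\qquad\|Y-Y_\theta\|_2^2\le(1+B)\theta+o(1). \tag{C.2}
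$$
By Theorem 2.1, along a subsequence this countable family converges in law, with second moments, to a centered Gaussian family. We mark the limits with stars.

We distinguish *Case 1*, in which $W^*$ is not a multiple of $U^*$, from *Case 2*, in which it is. Efron's design falls under Case 2, with $U^*=W^*=0$. Fix $t$. Write the conditional characteristic function of $Y_\theta^*$, given $(U^*,W_\theta^*)$ in Case 1 and given $U^*$ in Case 2, as $H_\theta(U^*,W_\theta^*)$, where
$$
H_\theta(u,w)=\exp\{it(\alpha_\theta u+\beta_\theta w)-t^2v_\theta/2\}.
$$
We take $\beta_\theta=0$ in Case 2, and $\alpha_\theta=0$ if $U^*=0$. By (C.2), in either case $(\alpha_\theta,\beta_\theta,v_\theta)$ has a finite limit $(\alpha_0,\beta_0,v_0)$ as $\theta\to0$.

Put $F=e^{itY_\theta}-H_\theta(U,W_\theta)$. We shall prove that, for each fixed $\theta$,
$$
E\,|E(F\mid N_r,N_s)|\longrightarrow0. \tag{C.3}
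$$
Letting $\theta\to0$ and using (C.2) then shows that $E(e^{itY}\mid N_r,N_s)-H_0(U,W)\to0$ in $L^1$. Integrating against $\gamma(t)$ proves the lemma.

Take any complex $g=g(N_r,N_s)$ with $|g|\le1$, allowed to depend on $n$. Put $\tilde g(x,y)=E\{g(x,N_s)\mid N_{s_\theta}=y\}$. By the Markov property, (C.3) follows if
$$
E\{F\tilde g(N_r,N_{s_\theta})\}\longrightarrow0. \tag{C.4}
$$

*Conditioning on the initial count.* Let $k$ be a bounded Lipschitz function in Case 1, and let $k=1$ in Case 2. By Lemma A.1(a), the functions $m_n(u)=E\{Fk(W_\theta)\mid U=u\}$, interpolated linearly, are bounded and Lipschitz uniformly in $n$. Moreover,
$$
E|m_n(U)|^2=E\{Fk(W_\theta)\overline{m_n(U)}\}.
$$
The integrands on the right are uniformly bounded and uniformly Lipschitz functions of $(U,Y_\theta,W_\theta)$. Each has mean zero under the limit law. Weak convergence is uniform over such functions, so
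$$
E\,\bigl|E\{Fk(W_\theta)\mid N_r\}\bigr|\longrightarrow0. \tag{C.5}
$$

*Case 1.* Take finitely many tent functions $k_m$, centered on a grid of mesh $\varepsilon$, whose sum is at most one everywhere and equals one on $[-R,R]$. Let $y_m$ be the count whose value of $W_\theta$ is nearest the center of $k_m$. By (C.1),
$$
\Bigl|\tilde g(N_r,N_{s_\theta})-\sum_mk_m(W_\theta)\tilde g(N_r,y_m)\Bigr|\le C_\theta\varepsilon+o(1)+2I\{|W_\theta|>R\}.
$$
By (C.5), each term of the sum contributes $o(1)$ to (C.4). Letting $\varepsilon\to0$ and $R\to\infty$ proves (C.4).

*Case 2.* We show that the final count forgets $N_{s_\theta}$. Take two copies $N$ and $N'$ that agree up to time $r$ and are conditionally independent afterwards. Put $\theta_m=2^{-m}\theta$ and $s_m=s_{\theta_m}$. Since $W^*$ is a multiple of $U^*$, (C.2) gives
$$
E(N_{s_m}-N'_{s_m})^2=2E\operatorname{Var}(N_{s_m}\mid N_r)\le2B\theta_mn+o(n).
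$$

Fix $\varepsilon>0$. Outside an event of probability $\varepsilon+o(1)$, the gap at $s_m$ is at most $(2B\theta_mn/\varepsilon)^{1/2}$ and $|\tilde N_{s_m}|\le n^{2/3}$. By Lemma C.1, the copies then meet in $[s_m,s_{m+1}]$ with conditional probability at least $c-o(1)$, where
$$
c=2-2\Phi\bigl(\sqrt{8B/(\kappa\varepsilon)}\bigr)>0
$$
does not depend on $m$.

Let $p_m$ be the upper limit, as $n\to\infty$, of the probability of no meeting in $[s_0,s_m]$. Then $p_{m+1}\le(1-c)p_m+c\varepsilon$, so $\limsup_mp_m\le\varepsilon$. As $\varepsilon$ is arbitrary, the copies meet in $[s_\theta,s]$ with probability tending to one. The first inequality in (C.1) now yields
$$
\tilde g(N_r,N_{s_\theta})-E\{\tilde g(N_r,N_{s_\theta})\mid N_r\}\longrightarrow0\quad\text{in }L^1 .
$$
Together with (C.5), this proves (C.4). ∎

**Statement 1 implies statement 2.** Normality of the counts follows from Theorem 2.1. By Lemma A.2(b), it remains to show that $E\Delta(V(\mathbf a)/\sqrt n\mid\mathcal G)\to0$ uniformly. The stages are conditionally independent, so
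$$
E\Delta(V(\mathbf a)/\sqrt n\mid\mathcal G)\le\sum_{l=1}^LE\Delta(V_{r_{l-1},r_l}/\sqrt n\mid N_{r_{l-1}},N_{r_l}).
$$
Center the $l$th statistic at its mean given $N_{r_{l-1}}$. Lemmas A.1(b) and A.2(a) then bound the $l$th term by $C\{(r_l-r_{l-1})/n\}^{3/2}$. Stages shorter than $\varepsilon n$ therefore contribute at most $C\sqrt\varepsilon$. There are at most $1/\varepsilon$ other stages, and each contributes $o(1)$ by Lemma C.2.

**Statement 2 implies statement 3.** Take $L=m=1$.

**Statement 3 implies statement 1.** Fix $\theta\in(0,1)$ and any sequence of scores. Put $s=n-\lceil\theta n\rceil$, $Y=(V_{0,s}-EV_{0,s})/\sqrt n$ and $W=\tilde N_s/\sqrt n$. Let $\Theta_n$ list the conditional means and covariances of $(Y,W)$ given $N_n$. By tightness, pass to a subsequence on which $(Y,W,\Theta_n)$ converges in law to $(Y^*,W^*,\Theta)$. By statement 3 and Lemma A.2(b), $W^*$ is normal, and given $\Theta$ the pair $(Y^*,W^*)$ is normal with parameters $\Theta$.

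Let $g$ be continuous with $|g|\le1$. By (C.1), a subsequence of the functions $w\mapsto E\{g(\Theta_n)\mid W=w\}$ converges locally uniformly to a $C_\theta$-Lipschitz function $\tilde g$. The Markov property passes to the limit and gives
$$
E\{g(\Theta)\mid Y^*,W^*\}=\tilde g(W^*). \tag{C.6}
$$
Thus $Y^*$ and $\Theta$ are independent given $W^*$. If $W^*=0$, then $Y^*$ is independent of $\Theta$, and so is normal.

Suppose instead that $W^*$ is nondegenerate. Then $\operatorname{Var}(W^*\mid\Theta)>0$ with positive probability. Otherwise $W^*$ would equal a coordinate of $\Theta$, and (C.6) would make $w\mapsto\sin(kw)$ a $C_\theta$-Lipschitz function for every $k$.

Choose a typical value of $\Theta$ with positive conditional variance. By conditional independence, for Lebesgue-almost every $w$ the law of $Y^*$ given $W^*=w$ can be computed under this value of $\Theta$. It is therefore normal, with mean affine in $w$ and constant variance. Since $W^*$ is normal, so is $Y^*$.

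Hence $\Delta(Y)\to0$. By (3.1) and Lemma A.1(d),
$$
\limsup_n\Delta(V(\mathbf a)/\sqrt n)\le\sqrt{(1+B)\theta}.
$$
Letting $\theta\to0$ gives (2.2), and Theorem 2.1 gives statement 1. ∎

## Appendix D: Proof of Theorem 4.2

Put $\mathbf S=\mathbf T-\tfrac12\mathbf 1$, and let $\mathbf N$ be the vector of counts at the looks. It has at most $M=(1+n/L)^L$ possible values, and $\log M=o(n)$. Attach to each possible value $\mathbf c$ a vector $\mathbf b^{\mathbf c}\in\mathcal A$, independently of $\mathbf T$. Lemma A.1(b) and the maximal inequality for sub-Gaussian variables give
$$
E|\mathbf S'\mathbf b^{\mathbf N}|\le E\max_{\mathbf c}|\mathbf S'\mathbf b^{\mathbf c}|\le\sqrt{2n\log(2M)}=o(n). \tag{D.1}
$$

First take $b_j^{\mathbf c}=\operatorname{sign}E(S_j\mid\mathbf N=\mathbf c)$. Since $\Sigma_{jj}=\frac14-\{E(S_j\mid\mathcal G)\}^2$, (D.1) yields $\sum_j|\Sigma_{jj}-\frac14|=o_P(n)$.

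Next we use the two-copy device of Hoeffding (1952). Take $\mathbf b^{\mathbf c}$ to be an independent draw from the law of $\mathbf S$ given $\mathbf N=\mathbf c$. In the Frobenius norm,
$$
\|\Sigma\|_F^2\le\|E(\mathbf S\mathbf S'\mid\mathcal G)\|_F^2=E\{(\mathbf S'\mathbf b^{\mathbf N})^2\mid\mathcal G\}.
$$
Since $|\mathbf S'\mathbf b^{\mathbf N}|\le n/4$, (D.1) yields $\|\Sigma\|_F=o_P(n)$.

Given $\mathcal G$, the form $\mathbf a'\Sigma\mathbf a$ has mean $\boldsymbol\mu'\Sigma\boldsymbol\mu+\sum_j\Sigma_{jj}\operatorname{Var}a_j$. Its variance is at most
$$
C\bigl(\|\Sigma\|_F^2+\|\Sigma\boldsymbol\mu\|^2\bigr)\le C\|\Sigma\|_F\bigl(\|\Sigma\|_F+\boldsymbol\mu'\Sigma\boldsymbol\mu\bigr).
$$
This is $o_P(n^2)$, because $E(\boldsymbol\mu'\Sigma\boldsymbol\mu)\le n$ by Lemma A.1(b). Chebyshev's inequality completes the proof. ∎
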